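# Network Epidemic Control at Low Prevalence: Separating Where and When to Restrict Travel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an epidemic on a commuter network can be made to decay when every travel rate may be chosen separately at every instant. We work at low prevalence, with a compact convex travel budget. For fixed rates, we show that minimizing the dominant eigenvalue is equivalent to a convex program. Our main result concerns schedules whose time average meets the budget and in which no route exceeds $L$ times its own average. For two classes of infectivity profiles with exponential tails, we determine the optimal long-horizon growth rate on every network. For smooth log-convex profiles, the optimal fixed travel matrix cannot be improved. For a class containing the log-concave profiles, it is optimal to switch $L$ times that same matrix on and off, slowly and everywhere at once. These two cases cover the asymptomatic/symptomatic COVID-19 model. If the budget must hold at every instant, we find the largest factor by which scheduling can raise the containable transmissibility. For the second class and polyhedral budgets, approximating the optimum within any smaller factor is NP-hard.

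## I. Introduction

An authority that restricts travel during an epidemic must decide which routes to restrict and when. Spectral optimization addresses the first question by choosing a fixed intervention that minimizes a dominant eigenvalue. Optimal control addresses the second, but it seldom gives global guarantees on networks. It is therefore hard to tell how much a fixed policy loses against cyclic or rotating ones.

Talaei, Rikos, Olshevsky, White and Paschalidis [1] posed the spectral problem for the commuter model of [2], with the entire travel matrix as the decision variable. Convex formulations are known for other interventions: traffic that enters the model linearly [3], one lockdown factor per destination [4], and rates that fit a geometric program [5]. In [1], the infection flow is a rational, non-monotone function of the travel rates, and the guarantee given for projected gradient descent is local. A later model predictive controller [6] varies quarantine rates over time, without a global optimality guarantee.

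Cyclic and alternating lockdowns were proposed in [7], [8]. The closest rigorous work is that of Sheffield [9]. He solved the linearized SEIR problem for one population and found that the best policies alternate between extremes. For subpopulations with local controls and fixed symmetric couplings, he derived an identity showing that coordination and oscillation increase the permitted activity. In our problem the couplings themselves are the controls. Lower bounds on the growth of time-varying cooperative ODEs were obtained by Mierczyński [10], using the product of the coordinates as a Lyapunov function; see also [11] on temporal SIS networks. We borrow that idea and extend it to the nonlinear dependence on travel and to infectivity that changes with the age of infection.

**Main Contributions.** Except where stated, the results concern the low-prevalence model, a compact convex budget set, and an infectivity profile that is common to all locations and satisfies Assumption 1.

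- *Optimizing Fixed Travel Rates:* The travel problem of [1] is equivalent to a semidefinite program, and all its local minima are global (Theorem 1).
- *Optimizing Travel Schedules:* Under a cumulative budget and a bound on peak-to-average ratios, the optimal growth rate is attained by the optimal fixed matrix times a scalar signal that does not depend on the network (Theorem 2). Staggering, regional rotation and feedback cannot improve on it. This gives a sharp containment threshold for the nonlinear model (Corollary 1).
- *Limits of Rotation:* Under an instantaneous budget, the fixed optimum is within an explicit, sharp factor of the best schedule (Theorem 3). When that factor exceeds one, any better approximation is NP-hard for polyhedral budgets (Theorem 4).

In the model of [1], fixed rates are optimal on all networks exactly when $\beta^{\mathrm a}(\epsilon+r^{\mathrm a}-r^{\mathrm s})\ge\epsilon\beta^{\mathrm s}$. The parameters used in [1] violate this inequality.

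**Paper Organization.** Sec. II describes the model and Sec. III states the problems. Secs. IV–VI treat fixed rates, cumulative budgets and instantaneous budgets. Sec. VII evaluates the formulas for the parameters of [1]. The longer proofs are in the appendices.

## II. Notation and Preliminaries

Inequalities between vectors or matrices are entrywise, and $X\succeq0$ means that $X$ is positive semidefinite. We write $\rho(X)$ for the spectral radius and $\lambda_{\max}(X)$ for the largest real part of an eigenvalue. The Laplace transform of $w$ is $\hat w(\lambda)=\int_0^\infty e^{-\lambda a}w(a)\,da$, and $*$ denotes convolution on $[0,\infty)$.

### A. Network Spread Model

There are $n$ locations with populations $N_i>0$. Residents of $i$ travel to $l$ at rate $\tau_{il}\ge0$. As in [1], [2], the infection flow matrix is

$$A_{ij}(\tau)=\sum_{l}\frac{\tau_{il}\tau_{jl}N_j}{F_l(\tau)},\qquad F_l(\tau)=\sum_kN_k\tau_{kl}.$$

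Terms with $F_l(\tau)=0$ are omitted throughout. Note that $A(\theta\tau)=\theta A(\tau)$ for $\theta\ge0$, and $A(\tau)\mathbf 1=\tau\mathbf 1$.

Let $w(a)$ be the mean infectivity at time $a$ after infection. At time zero, fractions $s^0>\mathbf 0$ are susceptible and fractions $x^0>\mathbf 0$ have just been infected. The infectious load $y$ and the incidence $u$ satisfy

$$y(t)=w(t)x^0+(w*u)(t),\tag{1}$$

$$u(t)=-\dot s(t)=\operatorname{diag}(s(t))A(\tau(t))\,y(t).\tag{2}$$

The *low-prevalence model* freezes $s$ at its initial value, as does the eigenvalue criterion of [1]. It consists of (1) and

$$u(t)=K(\tau(t))\,y(t),\qquad K(\tau)=\operatorname{diag}(s^0)A(\tau).\tag{3}$$

We set $\kappa(\tau)=\rho(K(\tau))$.

### B. Infectivity Profiles

**Assumption 1.** The profile $w$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. There is $\delta\in(0,\infty)$ such that $\hat w(\lambda)$ is finite exactly for $\lambda>-\delta$. In addition, $w$ is of one of two types:

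- *front-loaded:* $w\in C^2[0,\infty)$, $w(0)>0$, and $\log w$ is convex;
- *delayed:* $W(a)=e^{\delta a}w(a)$ is nondecreasing.

A log-concave profile with this tail condition is delayed, because a non-integrable log-concave function on $[0,\infty)$ is nondecreasing. This includes SEIR profiles and gamma densities of shape at least one. Finite mixtures of exponentials are front-loaded. A single exponential is of both types, and the formulas for the two types then agree.

For $\kappa>0$, let $g(\kappa)$ be the root of the Euler–Lotka equation $\kappa\hat w(g)=1$ [12], and put $g(0)=-\delta$. The function $g$ is continuous and strictly increasing.

For a delayed profile, $dW$ denotes the measure with $dW([0,a])=W(a)$. It has an atom of mass $w(0)$ at zero, and Tonelli's theorem gives

$$\int e^{-za}\,dW(a)=z\,\hat w(z-\delta),\qquad z>0.\tag{4}$$

### C. The Two-Stage Model of COVID-19

The model of [1] has asymptomatic and symptomatic compartments:

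$$\dot x^{\mathrm a}=u-(\epsilon+r^{\mathrm a})x^{\mathrm a},\qquad \dot x^{\mathrm s}=\epsilon x^{\mathrm a}-r^{\mathrm s}x^{\mathrm s},\qquad y=\beta^{\mathrm a}x^{\mathrm a}+\beta^{\mathrm s}x^{\mathrm s}.$$

We take $\epsilon,\beta^{\mathrm s},r^{\mathrm s}>0$ and $\beta^{\mathrm a},r^{\mathrm a}\ge0$. With $x^{\mathrm a}(0)=x^0$ and $x^{\mathrm s}(0)=\mathbf 0$, this is (1) with

$$\hat w(\lambda)=\frac{\beta^{\mathrm a}(\lambda+r^{\mathrm s})+\epsilon\beta^{\mathrm s}}{(\lambda+\epsilon+r^{\mathrm a})(\lambda+r^{\mathrm s})},\qquad \delta=\min\{\epsilon+r^{\mathrm a},r^{\mathrm s}\}.\tag{5}$$

The objective in [1] is the dominant eigenvalue of

$$M(\tau)=\begin{pmatrix}\beta^{\mathrm a}K(\tau)-(\epsilon+r^{\mathrm a})I&\beta^{\mathrm s}K(\tau)\\ \epsilon I&-r^{\mathrm s}I\end{pmatrix}.$$

We use the splitting criterion [13]: if $P\ge0$ and $D$ is a nonsingular M-matrix, then $\lambda_{\max}(P-D)$ has the sign of $\rho(PD^{-1})-1$.

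**Lemma 1.** *Let $\Delta=\beta^{\mathrm a}(\epsilon+r^{\mathrm a}-r^{\mathrm s})-\epsilon\beta^{\mathrm s}$. The profile (5) is front-loaded if $\Delta\ge0$. It is delayed and not exponential if $\Delta<0$. In both cases, $\lambda_{\max}(M(\tau))=g(\kappa(\tau))$.*

*Proof.* The functions $w$ and $w'$ solve the same second-order linear ODE, so their Wronskian $ww''-(w')^2$ has constant sign. Its value at zero is $\epsilon\beta^{\mathrm s}\Delta$. Hence $\log w$ is convex if $\Delta\ge0$, which forces $w(0)=\beta^{\mathrm a}>0$, and strictly concave otherwise.

For $\lambda>-\delta$, write $M(\tau)-\lambda I=P-D$, where $P$ collects the terms containing $K(\tau)$. Then $\rho(PD^{-1})=\hat w(\lambda)\kappa(\tau)$. Thus $\lambda_{\max}(M(\tau))<\lambda$ exactly when $g(\kappa(\tau))<\lambda$. Both numbers are at least $-\delta$, so they are equal. ∎

## III. Problem Formulation

Let $\Omega$ be a nonempty compact convex set of nonnegative travel matrices with $\mathbf 0\notin\Omega$. The budget set of [1] is

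$$\Omega=\Big\{\tau\ge0:\ \sum_{i,l}|\tau_{il}-(\tau_0)_{il}|\le b\Big\}.\tag{6}$$

A *schedule* is a bounded measurable map $\tau:[0,H]\to\mathbb R_{\ge0}^{n\times n}$, with mean $\bar\tau=\frac1H\int_0^H\tau(t)\,dt$. We consider three problems for the low-prevalence model.

**P1** (fixed rates). Minimize the growth rate $g(\kappa(\tau))$ over $\tau\in\Omega$. By Lemma 1, this contains the travel problem of [1].

**P2** (cumulative budget). Given $L\ge1$, minimize $\|y(H)\|_\infty$ over schedules with

$$\bar\tau\in\Omega,\qquad \tau(t)\le L\bar\tau\quad\text{for all }t.\tag{7}$$

Trips may be moved in time, independently on each route, and $L$ limits how strongly they may be concentrated. For example, $\Omega=\{\tau_0/L\}$ describes all ways of keeping a fraction $1/L$ of the traffic on every route without exceeding the normal rates $\tau_0$.

**P3** (instantaneous budget). Minimize $\|y(H)\|_\infty$ over schedules with $\tau(t)\in\Omega$ for all $t$.

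Our lower bounds hold for each feasible schedule, so they also apply to schedules produced by feedback.

## IV. Optimal Fixed Travel Rates

### A. Problem Structure

A *certificate* is a pair $p,m\in\mathbb R^n_{\ge0}$ such that the weights $\pi_i=N_ip_i^2/s_i^0$ sum to one. It defines the following linear functions of $\tau$:

$$d_i(\tau)=N_ip_i\sum_l\tau_{il}m_l,\qquad d(\tau)=\sum_id_i(\tau),\qquad \ell(\tau)=2d(\tau)-\sum_lF_l(\tau)m_l^2.$$

All our lower bounds come from the next lemma.

**Lemma 2.** *(a) For every certificate, every $\tau\ge0$, and all vectors $v,c>\mathbf 0$,*

$$\sum_i\pi_i\frac{(K(\tau)v)_i}{c_i}\ \ge\ \ell(\tau)+\sum_id_i(\tau)\log\frac{v_i}{c_i}.\tag{8}$$

*Consequently $\kappa(\tau)\ge\ell(\tau)$.*

*(b) For every $\bar\tau\ge0$ there is a certificate with $d_i(\bar\tau)=\kappa(\bar\tau)\pi_i$ for all $i$ and $\ell(\bar\tau)=\kappa(\bar\tau)$.*

*Proof.* (a) Put $f_{il}=N_i\tau_{il}$. By the Cauchy–Schwarz inequality, the left side of (8) is

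$$\sum_l\frac1{F_l}\Big(\sum_if_{il}\frac{p_i^2}{c_i}\Big)\Big(\sum_jf_{jl}v_j\Big)\ \ge\ \sum_l\frac{X_l^2}{F_l},\qquad X_l=\sum_if_{il}p_i\sqrt{v_i/c_i}.$$

Since $X_l^2/F_l\ge2m_lX_l-F_lm_l^2$, this is at least $2\sum_id_i(\tau)\sqrt{v_i/c_i}-\sum_lF_lm_l^2$. The inequality $2\sqrt x\ge2+\log x$ now gives (8).

For $\theta>\kappa(\tau)$, the vector $v=(\theta I-K(\tau))^{-1}\mathbf 1$ is positive and satisfies $K(\tau)v\le\theta v$. Taking $c=v$ in (8) gives $\theta\ge\ell(\tau)$.

(b) Let $p\ge\mathbf 0$ be a Perron vector of $K(\bar\tau)$, scaled so that $\sum_i\pi_i=1$. Let $m_l=\sum_jN_j\bar\tau_{jl}p_j/F_l(\bar\tau)$, with $m_l=0$ if $F_l(\bar\tau)=0$. The eigenvector equation reads $s_i^0\sum_l\bar\tau_{il}m_l=\kappa(\bar\tau)p_i$, so $d_i(\bar\tau)=\kappa(\bar\tau)\pi_i$. Summing first over $i$ shows that $d(\bar\tau)=\sum_lF_l(\bar\tau)m_l^2$. Hence $\ell(\bar\tau)=d(\bar\tau)=\kappa(\bar\tau)$. ∎

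### B. Proposed Solution

**Theorem 1.** *The function $\kappa$ is convex on $\mathbb R^{n\times n}_{\ge0}$. Under Assumption 1, every local minimum of **P1** is global, and the minimizers are the optimal $\tau$ of*

$$\min_{\tau\in\Omega,\ \theta}\ \theta\qquad\text{s.t.}\qquad\begin{pmatrix}\operatorname{diag}\big(\theta/(s_i^0N_i)\big)&\tau\\ \tau^T&\operatorname{diag}\big(F_l(\tau)\big)\end{pmatrix}\succeq0.\tag{9}$$

*For the budget (6), or any polytope, this is a semidefinite program.*

*Proof.* By Lemma 2, $\kappa$ is the pointwise maximum of the linear functions $\ell$, so it is convex. As $g$ is strictly increasing, $g\circ\kappa$ and $\kappa$ have the same local and global minima.

Let $G=\tau\operatorname{diag}(F_l)^{+}\tau^T$, where $+$ is the pseudoinverse, and let $B=\operatorname{diag}(s_i^0N_i)$. Then $K(\tau)=\operatorname{diag}(s^0)\,G\operatorname{diag}(N)$ is similar to the positive semidefinite matrix $B^{1/2}GB^{1/2}$. So $\kappa(\tau)\le\theta$ exactly when $\theta B^{-1}-G\succeq0$. Column $l$ of $\tau$ vanishes when $F_l=0$, so this is the Schur complement form of (9). ∎

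From now on, $\tau^*$ is a solution of (9) and $\kappa^*=\kappa(\tau^*)$. Neither depends on $w$. We have $\kappa^*>0$, because $\tau\ne\mathbf 0$ gives $K(\tau)$ a positive diagonal entry. For a rational polytope, the ellipsoid method [14] computes $\kappa^*$ to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$.

**Remark 1.** Where $K(\tau)$ is irreducible and all $F_l$ are positive, the gradient of $g\circ\kappa$ is a positive multiple of that of $\kappa$. Any such fixed point of the projected gradient step in [1] is therefore a global optimum.

## V. Optimal Travel Schedules

### A. Problem Structure

For $\kappa>0$ and $L\ge1$, define

$$\Lambda_L(\kappa)=\begin{cases}g(\kappa),&w\text{ front-loaded},\\[2pt] \dfrac1L\,g(L\kappa)-\Big(1-\dfrac1L\Big)\delta,&w\text{ delayed}.\end{cases}$$

The main task is to show that no schedule achieves a smaller growth rate. The matrices $K(\tau(t))$ need not commute or share a Perron vector. Nor can one argue location by location: imported infections can make $u_i/y_i$ arbitrarily large, so a bound on travel does not bound the effective local transmission rate. We instead apply (8) to current and past values of a nondecreasing transform of the trajectory. The logarithmic increments then all have the same sign, which lets us use the peak bound.

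**Proposition 1.** *Let Assumption 1 hold, and let $\kappa>0$, $L\ge1$, $H\ge1$. Suppose a schedule and a certificate satisfy $\ell(\bar\tau)\ge\kappa$. In the delayed case, suppose also that $d(\bar\tau)\ge\kappa$ and $d_i(\tau(t))\le L\kappa\pi_i$ for all $i,t$. Then every bounded nonnegative solution of (1) with $u(t)\ge K(\tau(t))y(t)$ satisfies*

$$\|y(H)\|_\infty\ge c_0\,e^{\Lambda_L(\kappa)H}\min_ix_i^0,$$

*where $c_0>0$ depends only on $w$, $\kappa$ and $L$.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *Let Assumption 1 hold, and fix a travel matrix $\tau^1\ne\mathbf 0$ and $\eta>0$. Suppose a schedule equals $\tau^1$ on $J$ intervals and $\mathbf 0$ elsewhere. Let $\omega(t)$ be the time it spends at $\tau^1$ during $[0,t]$. Then every bounded solution of (1) with $\mathbf 0\le u(t)\le K(\tau(t))y(t)$ satisfies*

$$\|y(t)\|_\infty\le C^{J+1}\|x^0\|_\infty\exp\big[g(\kappa(\tau^1))\,\omega(t)-\delta\,(t-\omega(t))+\eta t\big],$$

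*where $C$ depends only on $w$, $K(\tau^1)$ and $\eta$.*

*Proof.* See Appendix B. ∎

### B. Proposed Solution

The two bounds match, and this gives our main result.

**Theorem 2.** *Let Assumption 1 hold, and let $V(H)$ be the optimal value of **P2**. On every network,*

$$\lim_{H\to\infty}\frac1H\log V(H)=\Lambda_L(\kappa^*).$$

*Moreover, $V(H)\ge c_0e^{\Lambda_L(\kappa^*)H}\min_ix_i^0$ for all $H\ge1$, with $c_0>0$ depending only on $w$, $\kappa^*$ and $L$.*

1. *If $w$ is front-loaded, the constant schedule $\tau^*$ attains the limit. It remains optimal in this sense when the peak bound in (7) is removed.*
2. *If $w$ is delayed, the limit is attained by any family of schedules equal to $L\tau^*$ on $o(H)$ intervals of total length $H/L$, and to $\mathbf 0$ elsewhere.*

*Proof.* Take a feasible schedule and put $\theta=\kappa^*/\kappa(\bar\tau)\le1$. By homogeneity, its trajectory satisfies $u(t)\ge K(\theta\tau(t))y(t)$. The certificate of Lemma 2(b) for $\theta\bar\tau$ has $\ell(\theta\bar\tau)=d(\theta\bar\tau)=\kappa^*$. Each $d_i$ has nonnegative coefficients, so (7) gives

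$$d_i(\theta\tau(t))\le L\,d_i(\theta\bar\tau)=L\kappa^*\pi_i.$$

Proposition 1, applied to the schedule $\theta\tau(\cdot)$, yields the lower bound. In the front-loaded case it does not use the peak bound.

The schedules in 1) and 2) have mean $\tau^*$ and satisfy (7). By Proposition 2, their growth rate is at most $\Lambda_L(\kappa^*)+\eta$ for every $\eta>0$. ∎

For a delayed profile, put $z=g(L\kappa)+\delta$. Then (4) gives $\Lambda_L(\kappa)+\delta=z/L=\kappa\int e^{-za}dW(a)$. So $\Lambda_L(\kappa)$ decreases strictly in $L$ unless $w$ is exponential. By Lemma 1, when $L>1$, fixed rates attain the optimal growth rate in the model of [1] if and only if $\Delta\ge0$.

**Connection with the Reproduction Number.** The smallest reproduction number under fixed rates is $R_1=\kappa^*\hat w(0)$. For front-loaded profiles, set $R_L=R_1$. For delayed profiles, set

$$R_L=\kappa^*\phi(L),\qquad \phi(L)=L\,\hat w((L-1)\delta)=\frac1\delta\int e^{-L\delta a}\,dW(a).\tag{10}$$

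By the definition of $g$, the rate $\Lambda_L(\kappa^*)$ has the sign of $R_L-1$. The same number decides containment when susceptibles are depleted.

**Corollary 1.** *Let Assumption 1 hold, and consider the nonlinear model (1)–(2) with schedules satisfying (7).*

1. *If $R_L<1$, then for each $H$ some schedule gives $\|s^0-s(H)\|_\infty\le C\|x^0\|_\infty$, with $C$ independent of $H$ and $x^0$.*
2. *If $R_L>1$, fix $x^0>\mathbf 0$ and $\theta\in(1/R_L,1)$. For all sufficiently large $H$, every schedule leaves some location with $s_i(H)<\theta s_i^0$.*

*Proof.* 1) Since $s(t)\le s^0$, Proposition 2 applies. Use the schedule of Theorem 2. In the delayed case, take one open interval at the end, so that $\omega(t)\le t/L$. Then $\|y(t)\|_\infty\le C'\|x^0\|_\infty e^{(\Lambda_L(\kappa^*)+\eta)t}$. Choose $\eta<-\Lambda_L(\kappa^*)$ and integrate (2).

2) If $s(H)\ge\theta s^0$, then $u(t)\ge K(\theta\tau(t))y(t)$ on $[0,H]$. As in the proof of Theorem 2, $\|y(H)\|_\infty\ge c_0e^{\Lambda_L(\theta\kappa^*)H}\min_ix_i^0$, and the exponent is positive. But (1) gives $y(H)\le(\sup w)(x^0+s^0)$, and $w$ is bounded by (14) below. This is a contradiction for large $H$. ∎

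**Budgets on Time Spent Outside.** When susceptibility is uniform, the route-by-route peak bound can be replaced by a limit on time away from home. Arbitrary rerouting is then allowed.

**Corollary 2.** *Let Assumption 1 hold, with $s^0=\sigma\mathbf 1$ and $t_{\max}>0$. In **P2**, replace (7) by*

$$\sum_l\tau_{il}(t)\le t_{\max}\ \text{ for all }i,t,\qquad \sum_{i,l}N_i\bar\tau_{il}\ge\frac{t_{\max}}L\sum_iN_i.$$

*The optimal growth rate is $\Lambda_L(\sigma t_{\max}/L)$. It is attained by the schedules of Theorem 2 with $\tau^*=\tau_0/L$, for any $\tau_0\ge0$ whose row sums equal $t_{\max}$.*

*Proof.* Take $p=m=(\sigma/\sum_iN_i)^{1/2}\mathbf 1$. Then $\pi_i=N_i/\sum_jN_j$, $d_i(\tau)=\sigma\pi_i\sum_l\tau_{il}$ and $\ell=d$, so Proposition 1 applies. Since $\kappa(\tau_0)=\sigma t_{\max}$, Proposition 2 gives the matching upper bound. ∎

**Remark 2.** Theorem 2 also holds when the control is a symmetric nonnegative contact matrix $K$ itself. For a unit vector $p\ge\mathbf 0$, pairing the terms $(i,j)$ and $(j,i)$ gives

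$$\sum_{i,j}K_{ij}p_i^2\frac{v_j}{c_i}\ge\sum_{i,j}K_{ij}p_ip_j\sqrt{\frac{v_iv_j}{c_ic_j}}\ge p^TKp+\sum_ip_i(Kp)_i\log\frac{v_i}{c_i}.$$

This is (8) with $\pi_i=p_i^2$, $d_i=p_i(Kp)_i$ and $\ell=d$. A Perron vector again gives Lemma 2(b), and the remaining proofs are unchanged.

## VI. Budgets Enforced at Every Instant

In **P3** the budget cannot be saved for later, but restrictions can rotate among regions. Let $R(\Omega)$ be the infimum of all $R>0$ such that, for the profile $w/R$, the optimal value of **P3** tends to zero as $H\to\infty$. Thus $1/R(\Omega)$ is the critical multiple of the transmissibility that schedules can contain. For fixed rates, the corresponding quantity is $R_1$.

**Theorem 3.** *Let Assumption 1 hold. If $w$ is front-loaded, the constant schedule $\tau^*$ attains the optimal growth rate of **P3**, and $R(\Omega)=R_1$. If $w$ is delayed, then*

$$\frac{R_1}{\Gamma}\le R(\Omega)\le R_1,\qquad \Gamma=\frac{\delta\,\hat w(0)}{w(0)}\in[1,\infty].$$

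*No smaller factor than $\Gamma$ is valid on all networks, even for budgets of the form (6).*

*Proof.* See Appendix C. ∎

When $w(0)>0$, the program (9) therefore approximates the scheduling problem within a factor $\Gamma$. This guarantee is the best possible in polynomial time unless P = NP.

**Theorem 4.** *Fix a delayed profile satisfying Assumption 1 and a number $\Gamma'$ with $1\le\Gamma'<\Gamma$. Given a network and a polytope $\Omega$ described by rational inequalities, it is NP-hard to compute a number between $R(\Omega)$ and $\Gamma'R(\Omega)$. In particular, for SEIR profiles, where $w(0)=0$, approximation within any constant factor is NP-hard.*

*Proof.* See Appendix D. ∎

## VII. Numerical Illustration

The Massachusetts study in [1] uses $r^{\mathrm a}=r^{\mathrm s}=0.2$, $\epsilon=0.32$ and $\beta^{\mathrm a}=0.6754\,\beta^{\mathrm s}$. Hence $\Delta<0$ and $\delta=0.2$. The ratio $R_L/R_1=\phi(L)/\phi(1)$ does not depend on the network or the budget, so it follows from (5) and (10) without simulation.

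| $R_L/R_1$ | $L=2$ | $L=3$ | $L\to\infty$ |
|---|---|---|---|
| Parameters of [1] | 0.937 | 0.901 | 0.772 |
| SEIR ($\beta^{\mathrm a}=r^{\mathrm a}=0$, same $\epsilon$ and $r^{\mathrm s}$) | 0.615 | 0.444 | 0 |

For the parameters of [1], $\Gamma\approx1.296$. If the best fixed policy leaves a reproduction number above $1.3$, no rotation within the same budget suppresses the epidemic at low prevalence. The gain from timing is much larger when the first stage is not infectious.

## VIII. Conclusions

For front-loaded and delayed profiles, optimal travel control under (7) splits into two independent choices. A convex program that does not involve the infectivity profile chooses the routes. The shape of the profile decides whether to use those routes steadily or in synchronized cycles. With an instantaneous polyhedral budget, the same program gives the best approximation ratio available in polynomial time, unless P = NP.

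The results concern deterministic dynamics and long horizons, and the optimal cycles stop all travel during their closed phases. For delayed profiles with positive minimum travel rates, our lower bound remains valid, but we have not determined the optimum. We also leave open general route capacities that are not proportional to the mean traffic, and profiles of neither type.

## Appendix A: Proof of Proposition 1

In each case we construct a positive, nondecreasing, absolutely continuous vector $c(t)$ and set $\xi(t)=\sum_i\pi_i\log c_i(t)$. Then $\|c(t)\|_\infty\ge e^{\xi(t)}$. For $0\le a\le T$, monotonicity gives

$$\int_a^T\big(\xi(t)-\xi(t-a)\big)dt=\int_{T-a}^T\xi-\int_0^a\xi\ \le\ a\big(\xi(T)-\xi(0)\big).\tag{11}$$

For a measure $\mu$ on $[0,\infty)$, write $\mu_j=\int a^j\mu(da)$.

**Delayed profiles.** Let $c(t)=x^0+\int_0^te^{\delta t'}u(t')\,dt'$. By (1) and Fubini's theorem,

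$$e^{\delta t}y(t)=\int_{[0,t]}c(t-a)\,dW(a),\qquad \dot c(t)\ge K(\tau(t))\int_{[0,t]}c(t-a)\,dW(a).\tag{12}$$

Put $z=g(L\kappa)+\delta>0$ and $\mu(da)=e^{-za}dW(a)$. By (4), all moments of $\mu$ are finite and $\mu_0=z/(L\kappa)$.

Apply (8) with $c=c(t)$ and $v=e^{za}c(t-a)$, and integrate against $\mu$. For almost every $t$,

$$\dot\xi(t)\ge\int_{[0,t]}\Big[\ell(\tau(t))+za\,d(\tau(t))-\sum_id_i(\tau(t))\log\frac{c_i(t)}{c_i(t-a)}\Big]\mu(da).$$

Every logarithm here is nonnegative, and $d_i(\tau(t))\le L\kappa\pi_i$. Therefore

$$\dot\xi(t)+L\kappa\int_{[0,t]}\big(\xi(t)-\xi(t-a)\big)\mu(da)\ \ge\ \int_{[0,t]}\psi_a(t)\,\mu(da),\tag{13}$$

where $\psi_a(t)=\ell(\tau(t))+za\,d(\tau(t))$.

Since $\ell$ and $d$ are linear, $\int_0^H\psi_a\ge\kappa H(1+za)$. Since $\ell\le2d\le2L\kappa$ along the schedule, $\psi_a\le L\kappa(2+za)$. For $a\le H-1$, it follows that

$$\int_a^{H-1}\psi_a(t)\,dt\ge\kappa H(1+za)-L\kappa(a+1)(2+za).$$

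For $a>H-1$ the right side is negative, so including these $a$ can only decrease its integral against $\mu$. Integrating (13) over $[0,H-1]$ and using (11), we obtain

$$(1+L\kappa\mu_1)\big(\xi(H-1)-\xi(0)\big)\ge\kappa H(\mu_0+z\mu_1)-C=\frac{zH}L(1+L\kappa\mu_1)-C,$$

where $C=L\kappa\int(a+1)(2+za)\,\mu(da)$. Thus $\xi(H-1)\ge\xi(0)+zH/L-C$.

Finally, (12) gives $e^{\delta H}y(H)\ge W(1)\,c(H-1)$. Since $z/L-\delta=\Lambda_L(\kappa)$, the claim holds with $c_0=W(1)e^{-C}$.

**Front-loaded profiles.** Let $\gamma=-w'(0)/w(0)$ and $U(a)=e^{\gamma a}w(a)$. The function $h=U'/U$ is nondecreasing with $h(0)=0$. Hence $U$ is nondecreasing, which implies $\gamma\ge\delta$.

We first show that $U'=\nu*U$ for some $\nu\ge0$, by the continuous form of an argument of Kaluza [15]. Let $\nu$ be the continuous solution of the Volterra equation $U(0)\nu+U'*\nu=U''$. Integration gives $U*\nu=U'$. Subtracting $h(t)$ times the second equation from the first yields

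$$U(0)\nu(t)=h'(t)U(t)+\int_0^t\big(h(t)-h(t-a)\big)U(t-a)\,\nu(a)\,da.$$

The forcing term and the kernel are nonnegative, so successive approximation gives $\nu\ge0$.

Taking Laplace transforms, $\hat\nu(\lambda+\gamma)=\lambda+\gamma-w(0)/\hat w(\lambda)$ for $\lambda>-\delta$. Put $z=g(\kappa)+\gamma>0$ and $\mu(da)=e^{-za}\nu(a)\,da$. Then all moments of $\mu$ are finite and $\mu_0=z-w(0)\kappa$.

Let $c(t)=e^{\gamma t}y(t)$. Differentiating (1) and using $U'=\nu*U$ gives

$$\dot c(t)=w(0)e^{\gamma t}u(t)+(\nu*c)(t)\ge w(0)K(\tau(t))c(t)+(\nu*c)(t).$$

So $c$ is nondecreasing, with $c(0)=w(0)x^0$. Apply (8) with $v=c$ to the first term. In the second, use $x\ge1+\log x$ with $x=e^{za}c_i(t-a)/c_i(t)$. This gives

$$\dot\xi(t)+\int_0^t\big(\xi(t)-\xi(t-a)\big)\mu(da)\ \ge\ w(0)\,\ell(\tau(t))+\int_0^t(1+za)\,\mu(da).$$

Integrating over $[0,H]$ and using (11),

$$(1+\mu_1)\big(\xi(H)-\xi(0)\big)\ge w(0)\kappa H+\int_0^\infty(H-a)(1+za)\,\mu(da)=zH(1+\mu_1)-C,$$

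where $C=\mu_1+z\mu_2$. Since $z-\gamma=g(\kappa)$, the claim holds with $c_0=w(0)e^{-C}$. ∎

## Appendix B: Proof of Proposition 2

For every $\lambda>-\delta$,

$$\sup_{a\ge0}e^{-\lambda a}w(a)<\infty.\tag{14}$$

In the front-loaded case, $e^{-\lambda a}w(a)$ is convex and integrable, hence nonincreasing. In the delayed case, $e^{-za}W(a)\le\int e^{-za'}dW(a')<\infty$ with $z=\lambda+\delta$.

Let $\lambda_0=-\delta+\eta$ and $\lambda_1=g(\kappa(\tau^1))+\eta>\lambda_0$. Choose $C_0$ with $w(a)\le C_0e^{\lambda_0a}$. Choose $\theta>\kappa(\tau^1)$ with $\theta\hat w(\lambda_1)<1$, and $v>\mathbf 0$ with $K(\tau^1)v\le\theta v$. In the norm $|x|=\max_i|x_i|/v_i$, define

$$Z(t)=e^{\lambda_0t}|x^0|+\int_0^te^{\lambda_0(t-t')}|u(t')|\,dt'.$$

Then $|y|\le C_0Z$, and $\dot Z=\lambda_0Z$ while $\tau=\mathbf 0$. On an interval where $\tau=\tau^1$, starting at $t_1$,

$$|y(t)|\le C_0Z(t_1)e^{\lambda_0(t-t_1)}+\theta\int_{t_1}^tw(t-t')|y(t')|\,dt'.$$

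Multiply by $e^{-\lambda_1(t-t_1)}$ and take the supremum over the interval. This gives $|y(t)|\le C_1Z(t_1)e^{\lambda_1(t-t_1)}$, with $C_1=C_0/(1-\theta\hat w(\lambda_1))$. Since $|u|\le\theta|y|$,

$$Z(t)\le\Big(1+\frac{\theta C_1}{\lambda_1-\lambda_0}\Big)Z(t_1)e^{\lambda_1(t-t_1)}.$$

Multiplying these estimates over consecutive intervals proves the claim. ∎

## Appendix C: Proof of Theorem 3

The constant schedule $\tau^*$ and Proposition 2 give $R(\Omega)\le R_1$. Every schedule of **P3** has $\bar\tau\in\Omega$, so the front-loaded case follows from Theorem 2.

Let $w$ be delayed. The lower bound is trivial if $w(0)=0$. Otherwise, write (12) for the profile $w/R$ and keep only the atom of $dW$ at zero:

$$e^{\delta t}y(t)\ge\frac{w(0)}R\,c(t),\qquad\dot c(t)\ge\frac{w(0)}R\,K(\tau(t))\,c(t).$$

With the certificate of Lemma 2(b) for $\bar\tau$, inequality (8) gives $\xi(H)-\xi(0)\ge w(0)\kappa^*H/R$. Hence $\|y(H)\|_\infty$ stays bounded away from zero whenever $R\le w(0)\kappa^*/\delta=R_1/\Gamma$.

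For sharpness, take $n=k\ge2$, $N=\mathbf 1$, $s^0=\sigma\mathbf 1$, and the budget (6) with $\tau_0=I$ and $b=k-1$. Each $\tau\in\Omega$ has $\sum_{i,l}\tau_{il}\ge1$, so the certificate of Corollary 2 gives $\kappa(\tau)\ge\sigma/k$. Equality holds at $I/k$, and thus $R_1=\sigma\phi(1)/k$.

Divide $[0,H]$ into $k$ equal intervals. On the $i$th interval, set $\tau_{ii}=1$ and all other entries to zero. This schedule takes values in $\Omega$, and the locations do not interact. By Proposition 2, for the profile $w/R$ each location has growth rate at most $\frac1kg(\sigma/R)-(1-\frac1k)\delta$. This is negative when $R>\sigma\phi(k)/k$. Therefore $R(\Omega)\le R_1\phi(k)/\phi(1)$. By (10), $\phi(k)\to w(0)/\delta=\phi(1)/\Gamma$ as $k\to\infty$. ∎

## Appendix D: Proof of Theorem 4

We use the following result. A vertex set is *independent* if it contains no hyperedge.

**Theorem 5** (Guruswami and Lee [16]). *Fix integers $Q,k\ge2$ and $\eta>0$. Given a $Qk$-uniform hypergraph, it is NP-hard to distinguish between the following cases.*

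- *(Yes) The vertices have a $k$-coloring in which every hyperedge contains at least $Q-1$ vertices of each color.*
- *(No) Every independent set contains less than a fraction $\eta$ of the vertices.*

Given such a hypergraph, with $\eta<1$, create one location per vertex, with $N_i=1$ and $s_i^0=\sigma=1/2$. Let $\Omega$ consist of the diagonal matrices with

$$0\le\tau_{ii}\le1,\qquad\sum_{i\in e}\tau_{ii}\ge Q-1\quad\text{for every hyperedge }e.$$

Here $K(\tau)=\sigma\tau$, so the locations are coupled only through the budget.

In the Yes case, open the color classes one after another at rate one, each for time $H/k$. This schedule takes values in $\Omega$. As in Appendix C,

$$R(\Omega)\le\sigma\phi(k)/k.$$

In the No case, take any schedule with values in $\Omega$ and put $b_0=(Q-1)/(Qk)$. At every time, the set $\{i:\tau_{ii}(t)<b_0\}$ is independent. Averaging over time and vertices, some location $i$ has $\tau_{ii}(t)\ge b_0$ on a set $E$ of measure $(1-\eta)H$.

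Apply Proposition 1 to this location alone, with the profile $w/R$ and the schedule equal to $b_0$ on $E$ and zero elsewhere. Take $L=1/(1-\eta)$, $\kappa=\sigma b_0/L$, and the certificate with $\ell(\tau)=d(\tau)=\sigma\tau$. Whenever $R\le\kappa\phi(L)$, the resulting exponent is nonnegative, so $y_i(H)$ is bounded away from zero uniformly in $H\ge1$ and in the schedule. Hence

$$R(\Omega)\ge\sigma b_0\,\phi(L)/L.$$

The ratio of the No bound to the Yes bound is

$$\frac{Q-1}Q\cdot\frac{\phi(L)}{L\,\phi(k)}.$$

It tends to $\Gamma$ as $Q,k\to\infty$ and $\eta\to0$. Fix these constants so that it exceeds $\Gamma'$. An approximation within the factor $\Gamma'$ then distinguishes the two cases, and the construction takes polynomial time. ∎
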